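# A short proof of the Q-property for composite Lyapunov and Stein transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note, we give a short proof of a theorem of Gowda and Song on the semidefinite linear complementarity problem: if $A_1,\dots,A_k$ are positive stable and $L_A(X):=AX+XA^T$, then $L_{A_1}\circ\cdots\circ L_{A_k}$ has the Q-property. A trace computation gives $Y\preceq 2\operatorname{trace}(A)\,L_A^{-1}(Y)$ for positive stable $A$ and positive semidefinite $Y$. This inequality passes to compositions, and Brouwer's theorem then applies directly to one explicit map. The same proof covers the transformations $S_A(X):=X-AXA^T$ with $A$ Schur stable, compositions that mix the two types, and the simultaneous stability of a finite commuting family of stable matrices.

## 1. Introduction

Write $\mathcal S^n$ for the space of real symmetric $n\times n$ matrices, and $X\succeq0$ (respectively, $X\succ0$) when $X\in\mathcal S^n$ is positive semidefinite (positive definite). The *semidefinite linear complementarity problem* SDLCP$(T,Q)$, for a linear map $T:\mathcal S^n\to\mathcal S^n$ and $Q\in\mathcal S^n$, asks for a matrix $X$ with

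$$X\succeq0,\qquad Y:=T(X)+Q\succeq0,\qquad XY=0. \tag{1}$$

The map $T$ has the *Q-property* if (1) is solvable for every $Q$.

For $A\in\mathbb R^{n\times n}$, the Lyapunov and Stein transformations are

$$L_A(X):=AX+XA^T\quad\text{and}\quad S_A(X):=X-AXA^T.$$

Gowda and Song [3] established the Q-property of $L_A$ when $A$ is *positive stable*, that is, when its eigenvalues lie in the open right half-plane. Gowda and Parthasarathy [2] did so for $S_A$ when $A$ is *Schur stable*, that is, when its eigenvalues lie in the open unit disk. Prompted by the work of Narendra and Balakrishnan [8] on simultaneous stability, Gowda and Song then showed that any finite composition of such transformations, all of one type, has the Q-property [4, Theorems 9 and 10]. These are the results proved here. (The first part of [4], on finiteness of solution sets, is independent of them and is not considered.)

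The proof in [4] has three stages. It first shows that SDLCP$(T,0)$ has only the zero solution (the $R_0$-property), by following a block structure through the factors and invoking the P-property theorems of [2], [3]. It then deforms $T$ to the identity and bounds the solutions along the way by a limiting argument. Finally, it applies the homotopy invariance of degree.

The last two stages can be replaced by Karamardian's theorem [6]: a linear map $L$ has the Q-property if SDLCP$(L,0)$ and SDLCP$(L,D)$, for some $D\succ0$, have only the zero solution. One applies it to $T^{-1}$, after checking either the $R_0$-property or strict copositivity. We attribute arguments of this kind, from memory, to the theory of Z-transformations of Gowda and Tao [5]. They are shorter, but the existence argument now lies inside the cited theorem.

Our proof rests instead on the inequality

$$Y\preceq c\,T^{-1}(Y)\qquad\text{for all }Y\succeq0,$$

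where $c>0$ is explicit. It forces the usual fixed point map, written in the variable $Y$ with step length $c$, to send the *whole* semidefinite cone into a compact convex subset of that cone. Brouwer's theorem therefore applies as it stands. No P- or $R_0$-property, homotopy, truncation of the problem, or existence theorem for complementarity problems is needed.

Several ingredients have precedents. Passing to the inverse is Parthasarathy's idea for the standard LCP analogue [4, Proposition 11]. His argument uses Murty's theorem [7] that a nonnegative matrix with positive diagonal is a Q-matrix. Németh and Németh [9] scale such a matrix to the identity plus a nonnegative matrix and insert it in a projection map on a simplicial cone. Combining projections with Brouwer's theorem is classical; see Eaves [1]. The trace identity in Lemma 1 is familiar from the theory of Lyapunov equations, and we claim no priority for that lemma. Our contribution is the observation that it supplies the semidefinite substitute for "nonnegative with positive diagonal," and the proof that results.

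## 2. Preliminaries

We write $X\preceq Y$ for $Y-X\succeq0$. For $Z\in\mathcal S^n$, let $Z^+$ be obtained from a spectral decomposition of $Z$ by replacing the negative eigenvalues with zero, and put $Z^-:=Z^+-Z$. The map $Z\mapsto Z^+$ is the projection onto the semidefinite cone, and so is continuous. In a basis of eigenvectors of $Z$, one sees that

$$Z^+\succeq0,\qquad Z^-\succeq0,\qquad Z^-Z^+=0, \tag{2}$$

and that, for $r\ge0$,

$$Z\preceq rI\ \Longrightarrow\ 0\preceq Z^+\preceq rI. \tag{3}$$

When $A$ is positive stable (respectively, Schur stable), $L_A$ (respectively, $S_A$) is invertible on $\mathcal S^n$, with the classical formulas

$$L_A^{-1}(Y)=\int_0^\infty e^{-tA}Ye^{-tA^T}\,dt,\qquad S_A^{-1}(Y)=\sum_{j=0}^\infty A^jY(A^T)^j. \tag{4}$$

Indeed, the integrand $G(t)$ decays exponentially and satisfies $L_A(G)=-G'$, so $L_A$ maps the integral to $G(0)=Y$. The series converges geometrically, and its image under $S_A$ telescopes to $Y$. Each map is thus onto, and hence invertible.

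Beyond linear algebra, we use only **Brouwer's theorem**: a continuous map of a nonempty compact convex subset of a finite-dimensional real vector space into itself has a fixed point.

## 3. An order inequality, the Q-property, and simultaneous stability

We begin with a single factor.

**Lemma 1.** *Let $A\in\mathbb R^{n\times n}$ and $Y\succeq0$.*

(i) *If $A$ is positive stable, then $Y\preceq2\operatorname{trace}(A)\,L_A^{-1}(Y)$.*

(ii) *If $A$ is Schur stable, then $Y\preceq S_A^{-1}(Y)$.*

*Proof.* (i) By continuity, we may assume $Y\succ0$. Then $X:=L_A^{-1}(Y)\succ0$ by (4). The matrix $W:=X^{-1/2}YX^{-1/2}$ is positive definite, and

$$\operatorname{trace}(W)=\operatorname{trace}\big(X^{-1}(AX+XA^T)\big)=2\operatorname{trace}(A).$$

No eigenvalue of $W$ exceeds its trace, so $W\preceq2\operatorname{trace}(A)\,I$. Now multiply on the left and right by $X^{1/2}$.

(ii) The series in (4) has first term $Y$, and all its terms are positive semidefinite. $\square$

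The next theorem contains Theorems 9 and 10 of [4], which are the cases where all factors are of one type. For Lyapunov factors, item (c) and its argument are due to Narendra and Balakrishnan [8].

**Theorem 2.** *Let $T:=T_1\circ\cdots\circ T_k$, where each $T_i$ is either $L_{A_i}$ with $A_i$ positive stable or $S_{A_i}$ with $A_i$ Schur stable. Then the following hold.*

(a) *$T$ has the Q-property.*

(b) *There is an $X_0\succ0$ with $T(X_0)\succ0$.*

(c) *If the $A_i$ commute pairwise, then $X_0$ can be chosen so that also $T_j(X_0)\succ0$ for every $j$.*

*Proof.* Put $c_i:=2\operatorname{trace}(A_i)>0$ for a Lyapunov factor and $c_i:=1$ for a Stein factor, and let $c:=c_1\cdots c_k$. For $Y\succeq0$, repeated use of Lemma 1, each time on the positive semidefinite matrix just obtained, gives

$$Y\preceq c_1T_1^{-1}(Y)\preceq c_1c_2\,T_2^{-1}\big(T_1^{-1}(Y)\big)\preceq\cdots\preceq c\,T^{-1}(Y). \tag{5}$$

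(a) Given $Q\in\mathcal S^n$, choose $r\ge0$ with $c\,T^{-1}(Q)\preceq rI$. By (5), every $Y\succeq0$ satisfies

$$Y-c\,T^{-1}(Y-Q)\ \preceq\ c\,T^{-1}(Q)\ \preceq\ rI.$$

Hence, by (3), the continuous map

$$F(Y):=\big(Y-c\,T^{-1}(Y-Q)\big)^+$$

sends every $Y\succeq0$ into the nonempty compact convex set $C:=\{Y\in\mathcal S^n:0\preceq Y\preceq rI\}$. Brouwer's theorem gives $Y\in C$ with $F(Y)=Y$.

Put $X:=T^{-1}(Y-Q)$ and $Z:=Y-cX$. Then

$$T(X)+Q=Y=Z^+\quad\text{and}\quad cX=Y-Z=Z^-.$$

By (2), $X$ solves (1).

(b) Take $X_0:=T^{-1}(I)$. Then $T(X_0)=I$, and $X_0\succeq c^{-1}I\succ0$ by (5).

(c) When the $A_i$ commute, the operators $X\mapsto A_iX$ and $X\mapsto XA_i^T$ on $\mathbb R^{n\times n}$ all commute, and therefore so do the $T_i$. Thus $T=\widehat T_j\circ T_j$, where $\widehat T_j$ is the composition of the remaining factors (the identity if $k=1$). Applying (5) to $\widehat T_j$ gives $T_j(X_0)=\widehat T_j^{-1}(I)\succeq(c_j/c)I\succ0$. $\square$

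**Remarks.** The boundedness of solutions, which the proof in [4] must establish before existence, is here a by-product. If $X$ is any solution of (1) and $Y=T(X)+Q$, then $X$ and $Y$ have orthogonal ranges, so $Y=(Y-cX)^+=F(Y)\in C$. Thus every solution satisfies

$$0\preceq T(X)+Q\preceq c\,\max\{0,\lambda_{\max}(T^{-1}(Q))\}\,I.$$

For $Q=0$, this is the $R_0$-property.

To compare with the standard LCP, note that a matrix $N$ is nonnegative with positive diagonal exactly when, for some $c>0$, we have $y\le cNy$ for all vectors $y\ge0$. Inequality (5) is this condition for $T^{-1}$, with the semidefinite cone in place of the nonnegative orthant.

The following example shows that the constant in Lemma 1(i) cannot be lowered in general, and that the contraction principle cannot replace Brouwer's theorem for $F$.

**Example 1.** As in [4, Example 3], take

$$A=\begin{bmatrix}-1&-3\\1&2\end{bmatrix},\qquad B=\begin{bmatrix}-1&-6\\2&5\end{bmatrix},\qquad E=\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$

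Both $A$ and $B$ are positive stable, and $\operatorname{trace}(A)=1$. We have

$$2L_A^{-1}(E)=\begin{bmatrix}5&-2\\-2&1\end{bmatrix}\succ0,\qquad 2L_A^{-1}(E)-E=\begin{bmatrix}4&-2\\-2&1\end{bmatrix}.$$

The last matrix is singular, so no constant smaller than $2\operatorname{trace}(A)$ works for this $A$.

Next, $T:=L_A\circ L_B$ satisfies $T(E)=\operatorname{diag}(-8,4)$. Hence both $0$ and $E$ solve SDLCP$(T,8E)$, and the corresponding map $F$ has the two fixed points $\operatorname{diag}(8,0)$ and $\operatorname{diag}(0,4)$.
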